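# Breakdown of the leave-out Mallows criterion in heteroskedastic power series regressions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We find how many power series terms the generalized Mallows criterion with leave-out variance estimates can handle. The setup has $d$ IID basic regressors on a cube with density bounded above and below, nested polynomial models, a sufficiently smooth nonpolynomial regression function, and errors with bounded conditional fourth moments and variances bounded away from zero. Let $n$ be the sample size and $k$ the dimension of the largest model, which grows fast enough to make that model nearly correct, with $k/n$ bounded away from one. The criterion is asymptotically optimal when $k$ is below a small multiple of $\sqrt n(\log n)^{d/2}$. Above a large multiple, if all lower degrees are candidates, its risk exceeds the best one by a power of $n$ with nonvanishing probability. For one uniform regressor the threshold is exactly $\sqrt{n\log n}$. In contrast, the Eicker–White version of the criterion remains optimal for all $k=o(n)$. The thresholds follow from matching bounds on the maximal leverage.

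**Keywords:** model selection, Mallows criterion, conditional heteroskedasticity, power series, leverage.

## 1 Introduction and setup

Under conditional heteroskedasticity, the penalty in the Mallows criterion depends on all individual error variances (Andrews, 1991). Liu and Okui (2013) replace them by squared residuals and obtain asymptotic optimality when leverages vanish. To allow for many regressors, Anatolyev (2021) uses instead the leave-out estimates of Kline, Saggio, and Sølvsten (2020) and Jochmans (2022). His optimality theorem requires that leverages stay away from one, and his simulations use power series in uniform regressors. The same pairing of a leverage bound in theory and power series in simulations appears in Cattaneo, Jansson, and Newey (2018b).

We ask how many power series terms the leave-out criterion can actually handle. It turns out that the leverage bound holds only up to order $\sqrt n$ terms, and that the criterion survives for a further logarithmic factor, which we determine. Beyond that point it breaks down, while the criterion based on squared residuals continues to work.

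Consider a random sample from a fixed distribution,
$$y_i=g_i+e_i,\qquad g_i=g(x_i)=E[y_i|x_i],\qquad \sigma_i^2=E[e_i^2|x_i],\qquad i=1,\dots,n,$$
where $x_i\in[0,1]^d$ and $d$ is fixed. Model $q\in Q=\{1,\dots,\bar q\}$ is a $k_q$-dimensional space of polynomials fitted by OLS. Its projection matrix is $P(q)$, and $M(q)=I_n-P(q)$. For the largest model we write $k$, $P$, $M$ and $\hat e=My$. The prediction risk, conditional on the regressors, is
$$R(q)=g'M(q)g+\sum_{i=1}^nP_{ii}(q)\sigma_i^2 .$$
The selected model $\hat q$ minimizes the feasible generalized Mallows criterion
$$GC_p(q)=y'M(q)y+2\sum_{i=1}^nP_{ii}(q)\hat\sigma_i^2. \tag{1}$$
The criterion is *asymptotically optimal* if $R(\hat q)/\min_{q\in Q}R(q)\xrightarrow{P}1$. The *leave-out criterion* uses either of the two estimates in Anatolyev (2021):
$$\hat\sigma_i^2=\frac{y_i\hat e_i}{M_{ii}}\qquad\text{or}\qquad\hat\sigma_i^2=\frac{(y_i-\bar y_n)\hat e_i}{M_{ii}}. \tag{2}$$

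## 2 Leverages of power series regressors

Let $\mathcal P_j$ denote the polynomials in $d$ variables of total degree at most $j$.

**Assumption 1**

*(i) The density of $x_i$ is bounded and bounded away from zero on $[0,1]^d$.*

*(ii) The models are nonrandom and strictly nested, and model $q$ lies between $\mathcal P_{m_q-1}$ and $\mathcal P_{m_q}$ for some $m_q\ge1$. The largest model is $\mathcal P_m$, with $k=\binom{m+d}{d}<n$.*

The list of models may change and grow with $n$. Part (ii) allows own powers to enter before interactions, as they do in Anatolyev's experiment. Define
$$L_n=\log\max_{1\le i\le n}\frac1{M_{ii}},\qquad \Lambda=\frac{m^2}{n^{1/d}},$$
and note that $\Lambda$ is of exact order $(k^2/n)^{1/d}$. All theorems are proved in the Appendix.

**Theorem 1.** Let Assumption 1 hold. There are positive constants $c_0,c_1,C_1$, depending only on $d$ and the density bounds, such that:

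(i) if $\Lambda\ge1$ and $k\le c_0n$, then $\Pr\{L_n>C_1\Lambda\}\le C_1\exp(-c_1\Lambda^d)$;

(ii) if $\Lambda\to\infty$, then $\Pr\{L_n\ge c_1\Lambda\}\to1$;

(iii) if $d=1$, $x_i$ is uniform, $\Lambda\to\infty$ and $m=o(n)$, then $L_n/\Lambda\xrightarrow{P}1$.

Because $L_n$ is nondecreasing in $m$, it follows that $\max_i1/M_{ii}=O_P(1)$ if and only if $k=O(\sqrt n)$. Thus Assumption 1(ii) of Anatolyev (2021) forces $k=O(\sqrt n)$, whereas his Assumption 1(iii) forces $k$ to be of order $n$. For the power series considered here the two cannot hold together.

Existing results for random regressors show that the Gram matrix is well behaved when $k^2\log n/n$ is small (Cohen, Davenport, and Leviatan, 2013; Chkifa et al., 2015; Belloni et al., 2015). Theorem 1 describes what happens past that range. Its closest antecedents concern one variable and deterministic points. Coppersmith and Rivlin (1992) show that the logarithm of the largest possible size of a polynomial of degree $m$ bounded by one at $n$ equispaced points has order $m^2/n$. Rakhmanov (2007) gives sharp bounds for such polynomials, and Adcock, Platte, and Shadrin (2019) treat other deterministic grids. Theorem 1 covers random points, in any dimension.

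## 3 Asymptotic optimality and its breakdown

**Assumption 2**

*(i) The variance $\sigma_i^2$ is bounded away from zero, and $E[e_i^4|x_i]$ is bounded.*

*(ii) The function $g$ is not a polynomial, it has $s>d$ continuous derivatives on $[0,1]^d$, and $nm^{-2s}\to0$.*

The last requirement makes the largest model nearly correct, and it is automatic when $k\ge\sqrt n$. Part (ii) is stronger than the approximation condition in Anatolyev (2021). On the other hand, we require neither a bounded number of models nor risks of order $n$.

**Theorem 2.** Let Assumptions 1 and 2 hold, let $\limsup k/n<1$, and let (1) use either estimate in (2). There are positive constants $c_2,C_2$, depending only on $d$ and the density bounds, and $\pi_0>0$, depending only on the bounds in Assumption 2(i), such that:

(i) if $k\le c_2\sqrt n(\log n)^{d/2}$, the criterion is asymptotically optimal;

(ii) if $k\ge C_2\sqrt n(\log n)^{d/2}$, then
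$$\liminf_{n\to\infty}\Pr\{k_{\hat q}>\sqrt n/(\log n)^d\}\ge\pi_0, \tag{3}$$
and if in addition the list contains $\mathcal P_1,\dots,\mathcal P_m$, then
$$\liminf_{n\to\infty}\Pr\Big\{R(\hat q)\ge n^{1/6}\min_{q\in Q}R(q)\Big\}\ge\pi_0; \tag{4}$$

(iii) if $d=1$ and $x_i$ is uniform, one can take any $c_2<1$ and any $C_2>1$.

The breakdown comes from observations near the corners of the cube. The estimate $\hat\sigma_i^2$ has a spread of order $M_{ii}^{-1/2}$ and can be negative. Once this spread is much larger than $k$, it dominates the penalty of the largest model. By (3), all small models are then rejected with nonvanishing probability, however good they are. This includes the case of $k$ proportional to $n$, and it occurs even when the errors are homoskedastic.

## 4 Alternative variance estimates

No other quadratic unbiased estimate removes this noise. Let $A$ be symmetric, and let $y'Ay$ be conditionally unbiased for $\sum_iP_{ii}\sigma_i^2$ for all variances and all means in the largest model. Then $PAP=0$ (see Chen, 2026, for this class of forms) and $A_{ii}=P_{ii}$. Writing $A=AM+MAP$ gives $P_{ii}\le2\|A\|_F\sqrt{M_{ii}}$, where $\|\cdot\|_F$ is the Frobenius norm. The conditional variance of $y'Ay$ is at least a constant times $\sum_{j\ne l}A_{jl}^2$, and hence at least a constant times
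$$\max_{1\le i\le n}\frac{P_{ii}^2}{4M_{ii}}-k.$$
This bound applies, in particular, to the estimates of Cattaneo, Jansson, and Newey (2018a) whenever they exist.

Biased estimates do better. Let $M^0$ and $\hat e^0$ be the residual projection matrix and the residuals from a pilot model $\mathcal P_{m_0}$ of dimension $k_0$, and set
$$\hat\sigma_i^2=\mu_i(\hat e_i^0)^2, \tag{5}$$
where $\mu_i$ equals $1$ (Eicker–White, or HC0), $n/(n-k_0)$ (HC1), or $1/M_{ii}^0$ (HC2).

**Theorem 3.** Let Assumptions 1 and 2 hold, $k_0=o(n)$ and $nm_0^{-2s}\to0$. Then the criterion (1) with any of the estimates (5) is asymptotically optimal.

When $k=o(n)$, the largest model can serve as the pilot. So for $k$ between $C_2\sqrt n(\log n)^{d/2}$ and $o(n)$, with all degrees in the list, the Eicker–White criterion is optimal and the leave-out criterion is not, although both use the same residuals. The maximal leverage tends to one throughout this range, so optimality results that assume vanishing leverages do not apply. When $k$ is proportional to $n$, a smaller pilot still delivers optimality.

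## 5 Concluding remarks

With power series on a cube, under Assumptions 1 and 2, exact unbiasedness of the variance estimates becomes harmful soon after the number of terms passes $\sqrt n$. Squared residuals from a pilot with $o(n)$ terms, enough to make it nearly correct, are then the safer choice.

Our results are asymptotic, and they do not contradict the good performance that Anatolyev (2021) reports for $n=800$ and $d=m=5$. For $d\ge2$ we have determined the order of the threshold but not its constant. For $d=1$ we have not treated the boundary case $k\sim\sqrt{n\log n}$.

## Appendix

Below, $c$ and $C$ are positive constants that may change from line to line, and $E_X$ is expectation given the regressors. Auxiliary symbols are local to each subsection. Almost surely, any $k$ sample points determine an element of $\mathcal P_m$, so $M_{ii}>0$. We use the identity
$$\frac1{M_{ii}}=1+\sup_{0\ne f\in\mathcal P_m}\frac{f(x_i)^2}{\sum_{j\ne i}f(x_j)^2} \tag{6}$$
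and two known results.

*Remez inequality* (Brudnyi and Ganzburg, 1973). If $B\subset\mathbb R^d$ is a convex body, $S\subset B$ has positive volume, and $\varphi\in\mathcal P_r$, then $\sup_B|\varphi|\le(4d|B|/|S|)^r\sup_S|\varphi|$.

*Net theorem* (Blumer et al., 1989). Take a class of sets of VC dimension $v\ge1$ and $N\ge Cv$ IID points. With probability at least $1-e^{-cN}$, every set in the class that has probability at least $1/2$ contains one of the points. We apply this to the sets $\{|\varphi|>1\}$, $\varphi\in\mathcal P_r$. These are unions of two half-spaces in the monomials, so $v\le Cr^d$.

### A.1 Proof of Theorem 1(i)

We localize a bandlimited function and apply the Remez inequality, in the spirit of Kovrijkine (2001). We then use a VC argument like that of Koltchinskii and Mendelson (2015).

Substitute $x_l=\sin^2(u_l/(2m))$ in each coordinate, with $u\in[0,\pi m]^d$. A polynomial $f\in\mathcal P_m$ becomes a trigonometric polynomial $F(u)$ with frequencies in $[-1,1]^d$. By Bernstein's inequality, all its partial derivatives are bounded by $\sup|F|$.

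Let $T\ge1$ be a large constant. Divide $[0,\pi m]$ into an even number of intervals of equal length $\ell\in[T\Lambda,2T\Lambda]$, which is possible if $c_0$ is small. For each resulting cube $B$, let $B_0$ be the concentric cube with half the side. Put
$$b=2^{d+3}d,\qquad r=\lceil8ebd\ell\rceil.$$

Suppose $B$ is the $j_l$-th cube from the nearer face in coordinate $l$. On $B_0$ we have $dx_l/du_l\ge cj_l\ell/m^2$. The law of an observation is therefore a mixture in which the uniform law on $B_0$ has weight $\pi_B$, where
$$n\pi_B\ge c(\ell^2/\Lambda)^d\prod_lj_l\ge c(T\ell)^d\prod_lj_l .$$

Split the sample into two halves. The ratio $r/\ell$ is bounded independently of $T$. So for large $T$, the Chernoff bound and the net theorem apply to the uniform component. They show that, outside an event of probability $C\exp(-c\ell^d\prod_lj_l)$, each half meets every set $\{|\varphi|>1\}\cap B_0$, $\varphi\in\mathcal P_r$, that fills at least half of $B_0$. Summed over all cubes, the exceptional probabilities are at most $Ce^{-c\Lambda^d}$.

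Off the exceptional events, normalize $\sup|F|=|F(u^*)|=1$, and let $B$ contain $u^*$. Let $\varphi$ be the Taylor polynomial of $F$ at $u^*$ of degree $r$. On $B$,
$$|F-\varphi|\le(d\ell)^{r+1}/(r+1)!\le b^{-r}/4 .$$
By the Remez inequality, $|\varphi|>b^{-r}/2$ on at least half of $B_0$. Each half of the sample therefore contains a point where $|F|\ge b^{-r}/4$. By (6), $1/M_{ii}\le1+16b^{2r}\le e^{C\Lambda}$ for all $i$. ∎

### A.2 Proof of Theorem 1(ii)

Let $t(x)$ be the average of the coordinates of $x$, and put
$$\varepsilon=\frac1{20000d},\qquad r=\lfloor\kappa\Lambda\rfloor,\qquad a=\frac{\theta r}{n^{1/d}},\qquad\Delta=\{x\ge0:t(x)\le a\}.$$
Let $N$ be the number of observations in $\Delta$. Choose $\theta$ so small that $EN\le r^d/(2\,d!)$. Then choose $\kappa\le\varepsilon\theta/9$ so small that $\Delta$ lies in the cube and has probability at most $1/2$. This is possible because $k<n$ implies $\Lambda\le Cn^{1/d}$. As $EN\ge cr^d\to\infty$, we have
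$$\Pr\{N<\dim\mathcal P_r\}\to1,\qquad\max_j\Pr\{N=j\}\to0.$$

Call $x\in\Delta$ *separable* from a finite set $S\subset\Delta$ if some $f\in\mathcal P_m$ vanishes on $S$, has $|f(x)|\ge1$, and satisfies $|f|\le(a/(2t))^r$ on the cube outside $\Delta$.

*Step 1: if $|S|<\dim\mathcal P_r$, at least half of $\varepsilon\Delta$ is separable from $S$.* Take $\varphi\in\mathcal P_r$ vanishing on $S$, with $\sup_{\varepsilon\Delta}|\varphi|=1$. By the Remez inequality, $|\varphi|\ge(16d)^{-r}$ on at least half of $\varepsilon\Delta$. The same inequality on rays from the origin gives $|\varphi|\le(4t/(\varepsilon a))^r$ on the cube outside $\Delta$.

Let $\nu=\lfloor(\varepsilon a)^{-1/2}\rfloor$ and
$$w=\frac{\sin^2(\nu\phi)}{\nu^2\sin^2\phi},\qquad\text{where }\sin^2\phi=t(x).$$
This is a polynomial in $x$ of degree $\nu-1$. It satisfies $w\ge4/\pi^2>1/3$ on $\varepsilon\Delta$ and $0\le w\le4\varepsilon a/t$ on the cube.

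Set $f=(16d)^r\varphi\,(3w)^{2r}$. Its degree is at most $3r(\varepsilon a)^{-1/2}\le m$, and $|f|\ge1$ on at least half of $\varepsilon\Delta$. Outside $\Delta$ we have $|f|\le(9216d\varepsilon a/t)^r\le(a/(2t))^r$.

*Step 2: with probability tending to one, some observation in $\Delta$ is separable from all the others in $\Delta$.* We average over the random count $N$, as in the pinning argument of Montanari (2008). Given $N$, the observations in $\Delta$ are IID. Let $\mu_j$ be the probability that a fresh such draw is separable from $j$ others. This sequence is nonincreasing.

Fix $J$, and condition on $N=j$ with $J\le j<\dim\mathcal P_r$. By Step 1, the probability that none of the last $J$ points is separable from the first $j-J$ is at most $(1-c)^J$. A given one of the last $J$ points is separable from the first $j-J$, but not from all the others, with probability $\mu_{j-J}-\mu_{j-1}$. These differences sum over $j$ to at most $J$. The probability that no observation is separable from all the others is thus at most
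$$(1-c)^J+J^2\max_j\Pr\{N=j\}+o(1).$$
Let $n\to\infty$ and then $J\to\infty$.

*Step 3.* For a separable observation $i$, its polynomial $f$, and $r\ge d$,
$$\sum_{j\ne i}f(x_j)^2\le4^{-r}\sum_{x_j\notin\Delta}(a/t(x_j))^{2d}.$$
The last sum has expectation at most $Cna^d\le Cr^d$. By (6), $L_n\ge r$ with probability tending to one. ∎

### A.3 Proof of Theorem 1(iii)

**Lower bound.** Let $x_i$ be the smallest observation. Leverages are invariant under affine changes of $x$, so we may take $x_i=0$ and the other observations IID uniform on $[0,1]$. Since $M$ annihilates $\mathcal P_m$, the function
$$\Psi(z)=\sum_j\frac{M_{ij}}{z-x_j}$$
vanishes at infinity to order at least $m$. Also, $|\Psi|\le\sqrt{M_{ii}}\,S$, where $S(z)^2=\sum_j|z-x_j|^{-2}$.

Let $a=m^2/(4n^2)$, so that $a\to0$ and $na=\Lambda/4$. The map
$$z(w)=\frac{4aw}{(1+w)^2-a(1-w)^2}$$
takes the unit disc conformally onto the complement of $[a,1]$ in the extended plane. The preimage of infinity has modulus $(1-\sqrt a)/(1+\sqrt a)\le e^{-2\sqrt a}$. Each $x_j\in(0,a)$ has a preimage $w_j\in(0,1)$. Jensen's formula for the rational function $w\Psi(z(w))$ gives
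$$\frac12\log M_{ii}\le\log\frac{4na}{1-a}+\frac1{2\pi}\int_0^{2\pi}\log\frac{S(z(e^{\mathrm i\phi}))}{n}\,d\phi-2m\sqrt a+\sum_{0<x_j<a}\log\frac1{w_j}. \tag{7}$$

For $z\in[a,1]$, separate the observations within $1/n$ of $z$ from the rest:
$$(S/n)^{1/2}\le\sum_{\rm near}|n(z-x_j)|^{-1/2}+\Big(\sum_{\rm far}|n(z-x_j)|^{-2}\Big)^{1/4}.$$
The expectation of the right side is bounded uniformly in $z$. Hence the integral in (7) is bounded above by $O_P(1)$.

Next, $z(w)\le4aw/((1-a)(1+w)^2)$ on $[0,1]$. So the last sum in (7) has mean at most $n\int_0^1z(w)\,dw/w\le2na/(1-a)$, and its variance is $O(na)$. Since $2m\sqrt a=\Lambda$ and $2na=\Lambda/2$, we obtain $L_n\ge\Lambda-o_P(\Lambda)$.

**Upper bound.** Fix $\varepsilon\in(0,1/2)$ and let $N=(1-\varepsilon)n$. Use the variables $z=1-2x=\cos(u/m)$. In the variable $u$, the sample has intensity $\lambda(u)=n|\sin(u/m)|/(2m)$.

*Step 1: a comparison function.* For $0\le t\le m$, let $G_t$ be the Green function, with pole at infinity, of the complement of the real interval $\{z^2\le1-t^2/N^2\}$. Put $U=\int_0^mG_t\,dt$. Up to normalization, this is the potential of the constrained equilibrium measure used by Rakhmanov (2007).

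The function $U$ is continuous, nonnegative and subharmonic. It is harmonic off $[-1,1]$ and equals $m\log|z|+O(1)$ at infinity. On $[-1,1]$,
$$U\le U(1)=\int_0^m\operatorname{artanh}(t/N)\,dt=\frac{(1+o(1))\Lambda}{2(1-\varepsilon)}. \tag{8}$$
With $v=\sqrt{1-z^2}$, its Riesz measure is a mixture of arcsine laws with density
$$\frac N\pi\arcsin\min\Big\{1,\frac m{Nv}\Big\}\le\frac12\min\Big\{N,\frac mv\Big\}.$$
As a function of complex $u$, it therefore has Riesz measure on the real line, with density $\nu(u)\le\min\{(1-\varepsilon)\lambda(u),1/2\}$.

*Step 2: nodes.* Divide $[0,\pi m]$ into cells of equal length $\eta\le\varepsilon/10$, with $\eta\to\varepsilon/10$. The *core* of a cell is its central part of length $\eta(1-\eta)$. Keep one observation from each occupied core, and extend this set evenly and $2\pi m$-periodically. The resulting *nodes* are $\eta^2$-separated.

Put $\rho=\varepsilon^3\Lambda$. We claim that, with probability tending to one, for every $u^*\in[0,\pi m]$ and after deleting any two nodes,
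$$\sum_{\text{nodes }\zeta}\log^+\frac\rho{|\zeta-u^*|}\ge1+I,\qquad\text{where } I=\int\log^+\frac\rho{|u-u^*|}\,\nu(u)\,du\le\rho. \tag{9}$$

Fix a large $T$, and first let $u^*\le T\Lambda$. The other endpoint is symmetric. We have $\lambda(\Lambda t)\to|t|/2$ locally uniformly, and the occupancy indicators of cores in $[0,\pi m]$ are negatively correlated. By Chebyshev's inequality, the measure $\Lambda^{-1}\sum_\zeta\delta_{\zeta/\Lambda}$ converges vaguely in probability. With $\eta$ at its limit, the limiting density is
$$\frac{1-e^{-\eta(1-\eta)|t|/2}}\eta\ge(1-\varepsilon/5)\min\{|t|/2,1\}.$$
On the other hand, $\nu(\Lambda t)\le(1-\varepsilon)\min\{|t|/2,1\}$.

Truncate the logarithm in the sum in (9) at a high enough constant. The rescaled truncated kernels are equicontinuous and have a common compact support, so the convergence is uniform in $u^*$. Thus (9) holds with a margin of order $\Lambda$. Deleting two nodes changes the truncated sum by $O(1)$.

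Now let $u^*$ be farther than $T\Lambda$ from both endpoints. At distance $u$ from the nearer endpoint, the intensity is at least $u/(\pi\Lambda)$. The expected number of empty cores farther than $(T-1)\Lambda$ from both endpoints is therefore at most $C_\varepsilon\Lambda e^{-c\varepsilon T}$. By Markov's inequality, there are at most $\rho$ of them, except with probability $C_\varepsilon e^{-c\varepsilon T}$. In that case at least $19\rho-4$ undeleted nodes lie within $\rho/2$ of $u^*$. Each contributes at least $\log2$, which gives (9). Since $T$ is arbitrary, the claim follows.

*Step 3: interpolation.* Work on the event (9). Fix $i$, and let $f\in\mathcal P_m$ be nonzero with $|f(x_j)|\le1$ for $j\ne i$. By the maximum principle, $\log|f|-U$ attains its maximum $H$ over the plane at a point of $[-1,1]$. Let $u^*\in[0,\pi m]$ correspond to that point.

In the disc $|u-u^*|<\rho$, discard the nodes that come from observation $i$. There are at most two, since $\rho=o(m)$. If $u^*$ is a remaining node then $H\le0$, so suppose it is not. Let $\tilde U\ge U\ge0$ be the harmonic function in the disc with boundary values $U$. By Jensen's formula, $\tilde U(u^*)=U(u^*)+I$.

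Rescale the disc to the unit disc, with ordered nodes $z_1<\dots<z_r$. There is an analytic function $\Phi$ with $|\Phi|=|f|e^{-H-\tilde U}$. It satisfies
$$|\Phi|\le1,\qquad|\Phi(0)|=e^{-I},\qquad|\Phi(z_j)|\le e^{-H}.$$
Let $B$ be the Blaschke product with zeros $z_j$. By (9), $|B(0)|\le e^{-I-1}$. The residue theorem for $\Phi(z)/(zB(z))$, together with $|z_j-z_l|\ge|j-l|\eta^2/\rho$, gives
$$e^{-I}\le|B(0)|+e^{-H}\sum_j\prod_{l\ne j}\frac2{|z_j-z_l|}\le e^{-I-1}+e^{-H}\frac{(4\rho/\eta^2)^{r-1}}{(r-1)!}.$$
Hence $H\le1+\rho+4\rho/\eta^2\le1+C\varepsilon\Lambda$, with $C$ absolute. By (8) and (6), $L_n\le(1+C\varepsilon)\Lambda$ with probability tending to one. ∎

### A.4 Two lemmas

Let $p(q)$ be the vector of leverages $P_{ii}(q)$. Its entries are nondecreasing in $q$ and sum to $k_q$. Let $h(x)=\prod_l(x_l(1-x_l))^{-1/2}$, and note that $Eh^{3/2}<\infty$.

**Lemma 1.** Under Assumption 1, for each $q$ there are random variables $a_i(q)\le Ck_qh(x_i)/n$ such that
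$$E\sum_i|P_{ii}(q)-a_i(q)|\le Ck_q(k_q/n)^{1/4}.$$
Moreover, $E\|p(q)\|^2\le Ck_q^2(\log n)^d/n$.

*Proof.* Let $K(x)=\sup f(x)^2/Ef^2$, the supremum being over nonzero $f$ in model $q$. Then $K\ge1$ and $EK=k_q$. The square of the $j$-th orthonormal Legendre polynomial on $[0,1]$ is at most $C\min\{j+1,(x(1-x))^{-1/2}\}$ (Szegő, 1975, Section 7.3). Comparison with the tensor product basis gives
$$K(x)\le Ck_q\prod_l\min\{m_q+1,(x_l(1-x_l))^{-1/2}\}.$$
Consequently,
$$\delta:=E\frac{K^2}{n+K}\le\min\Big\{\frac{EK^{3/2}}{\sqrt n},\frac{EK^2}n\Big\}\le C\min\Big\{\frac{k_q^{3/2}}{\sqrt n},\frac{k_q^2(\log n)^d}n\Big\}.$$

Write $p_i=P_{ii}(q)$ and $a_i=K(x_i)/(n+K(x_i))$. The quantity $1/p_i$ is the minimum of $\sum_jf(x_j)^2$ over $f$ in model $q$ with $f(x_i)=1$. Inserting the function that attains $K(x_i)$ gives $E[1/p_i\,|\,x_i]\le1+n/K(x_i)=1/a_i$. Therefore
$$E\sum_i\frac{(p_i-a_i)^2}{p_i}=k_q-2nEa_1+nE\frac{a_1^2}{p_1}\le k_q-nEa_1=\delta .$$
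By the Cauchy–Schwarz inequality, $E\sum_i|p_i-a_i|\le\sqrt{k_q\delta}$. Finally, $p_i\le1$ and $nEa_1^2\le\delta$ give $E\|p(q)\|^2\le4\delta$. ∎

The next lemma adapts the argument of Li (1987) and Andrews (1991). We use the standard bounds $E_X(b'e)^4\le C\|b\|^4$ and $\operatorname{var}_X(e'Ae)\le C\|A\|_F^2$.

**Lemma 2.** Let Assumptions 1 and 2 hold, and let $Y(q)$ be either $e'P(q)e$ or $\sum_iP_{ii}(q)e_i^2$. Uniformly in $q$,
$$Y(q)-\sum_iP_{ii}(q)\sigma_i^2=O_P(k_q^{7/8})=o_P(R(q)).$$
Moreover, the criterion (1) is asymptotically optimal if
$$\max_q\frac{|\sum_iP_{ii}(q)(\hat\sigma_i^2-\sigma_i^2)|}{R(q)}\xrightarrow{P}0. \tag{10}$$

*Proof.* We have $R(q)\ge ck_q$. Since $g$ is not a polynomial, the squared bias of any fixed $\mathcal P_j$ is of exact order $n$ in probability. Hence $R_*=\min_qR(q)\xrightarrow{P}\infty$, and $k_q^{7/8}/R(q)\le CR_*^{-1/8}$.

Group the models by $j^2\le k_q<(j+1)^2$. For the first and last model of each group, $\operatorname{var}_XY(q)\le Cj^2$. The sum of $(Y(q)-E_XY(q))^2/j^{7/2}$ over these models thus has bounded expectation. Within a group, $Y(q)$ is nondecreasing and its mean changes by at most $Cj$. This proves the first claim.

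With the true variances, the criterion equals
$$e'e+R(q)+2g'M(q)e-\big(e'P(q)e-E_Xe'P(q)e\big).$$
As the $k_q$ are distinct,
$$\sum_qE_X\Big(\frac{g'M(q)e}{R(q)}\Big)^4\le C\sum_qR(q)^{-2}\le\frac C{R_*}.$$
Under (10), therefore, $GC_p(q)-e'e=R(q)(1+o_P(1))$ uniformly in $q$. ∎

### A.5 Proof of Theorem 2

By Jackson's theorem, $g$ is within $Cj^{-s}$ of $\mathcal P_j$ in the uniform norm. Hence $\|Mg\|\to0$, and we may assume $\|Mg\|\le1$. Then $(Mg)_i^2\le M_{ii}$ and $E_X\hat e_i^4\le CM_{ii}^2$, so
$$E_X(y_i\hat e_i/M_{ii})^2+E_X(\hat e_i/M_{ii})^2\le C/M_{ii}. \tag{11}$$

**Optimality.** For small $c_2$, Theorem 1(i) and monotonicity in $m$ give some $\varepsilon>0$ such that $\max_i1/M_{ii}\le n^{1-\varepsilon}$ with probability tending to one. In case (iii), Theorem 1(iii) gives the same for any $c_2<1$.

Let $B=\{i:P_{ii}>1/2\}$. By Lemma 1, $|B|\le4\|p(\bar q)\|^2=O_P((\log n)^{2d})$. Thus
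$$\Gamma:=1+\sum_{i\in B}\frac1{M_{ii}}=O_P\big(n^{1-\varepsilon}(\log n)^{2d}\big).$$

Let $\xi_i$ denote either $y_i\hat e_i/M_{ii}-\sigma_i^2$ or $\hat e_i/M_{ii}$. For any vector $b$ that depends only on the regressors,
$$E_X(b'\xi)^2\le C\Gamma\|b\|^2. \tag{12}$$
For the terms in $B$, this follows from (11) and the Cauchy–Schwarz inequality. For the other terms, let $D_b$ be diagonal with entries $b_i1\{i\notin B\}/M_{ii}$, so that $\|D_b\|_F\le2\|b\|$. The two sums are
$$g'D_bMg+g'D_bMe+e'D_bMg+(e'D_bMe-E_Xe'D_bMe)\qquad\text{and}\qquad\mathbf 1'D_bM(g+e).$$
As $g$ is bounded, each term has second moment at most $C\|b\|^2$.

Group the models by $2^j\le k_q<2^{j+1}$, and let $q_j$ be the last model of each nonempty group. Apply the Rademacher–Menshov decomposition: for $q\le q_j$, the vector $p(q)$ is a sum of increments over at most $C\log n$ dyadic intervals of model indices. These increments are nonnegative vectors, so at each dyadic level their squared norms sum to at most $\|p(q_j)\|^2$. By (12) and Lemma 1,
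$$E_X\max_q\frac{(p(q)'\xi)^2}{k_q^2}\le C\Gamma(\log n)^2\sum_j\frac{\|p(q_j)\|^2}{k_{q_j}^2}=O_P\big(n^{-\varepsilon}(\log n)^{3d+3}\big).$$
Since $\bar y_n=O_P(1)$, condition (10) holds for both estimates in (2).

**Breakdown.** Let $V=\sum_iP_{ii}^2/M_{ii}$. For large $C_2$, Theorem 1(ii) gives $V\ge n^3$ with probability tending to one. In case (iii), the remaining range is $C_2\le k/\sqrt{n\log n}\le C$ with $C_2>1$. There Theorem 1(iii) gives $V\ge n^{1+\varepsilon}$ for some $\varepsilon>0$, with probability tending to one. In all cases $V/k^2\xrightarrow{P}\infty$, and hence $V/n\xrightarrow{P}\infty$.

Let $D$ be diagonal with entries $P_{ii}/M_{ii}$, and let $v=MD\mathbf 1$. Then
$$\sum_iP_{ii}\hat\sigma_i^2=y'Ay,\qquad A=(I_n-\iota\mathbf 1\mathbf 1'/n)DM,$$
where $\iota=0$ for the first estimate in (2) and $\iota=1$ for the second. We have
$$\|A\|_F^2=V-\iota\|v\|^2/n,\qquad A_{ii}=P_{ii}-\iota v_i/n,\qquad\|v\|^2\le nV.$$

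Take $\gamma>0$ with $k\le(1-\gamma)n$. At most $(1-\gamma/2)n$ indices have $M_{ii}<\gamma/2$. Splitting $D\mathbf 1$ accordingly gives
$$\|v\|\le\sqrt{(1-\gamma/2)nV}+2\sqrt n/\gamma.$$
So $\|A\|_F^2\ge cV$ with probability tending to one.

Put $S=A+A'$. Since $M\mathbf 1=0$, we have $\operatorname{tr}A^2=\|MDM\|_F^2\ge0$, and so $\|S\|_F^2\ge2\|A\|_F^2$. Also $\sum_iA_{ii}^2\le2k+2V/n=o_P(V)$. Decompose
$$y'Ay=W+g'Ag+\sum_iA_{ii}e_i^2,\qquad W=g'Se+\sum_{i<j}S_{ij}e_ie_j .$$
The variance $\tau^2=E_XW^2$ is of exact order $\|Sg\|^2+\sum_{i<j}S_{ij}^2$. Hence $\tau^2\ge cV$ with probability tending to one.

The other two terms are $o_P(\tau)$. First, $A=AM$ gives
$$|g'Ag|\le\|A'g\|\,\|Mg\|\le(\|Sg\|+\sqrt V\|Mg\|)\|Mg\|.$$
Second, let $\sigma^2$ denote the vector of variances. Polynomials are dense in $L^2$, so $\|M\sigma^2\|=o_P(\sqrt n)$. Because $v=Mv$,
$$\sum_iA_{ii}e_i^2=\sum_iP_{ii}e_i^2-\frac\iota n\sum_iv_i(e_i^2-\sigma_i^2)-\frac\iota n\,v'M\sigma^2=o_P(\sqrt V).$$

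Write $W=\sum_je_j\big((Sg)_j+\sum_{i<j}S_{ij}e_i\big)$. Applying the Burkholder and Minkowski inequalities to the outer and then the inner sum gives $E_XW^4\le C\tau^4$. By Hölder's inequality, $E_X|W|\ge c\tau$. Since $E_XW=0$, the negative part of $W$ has mean at least $c\tau/2$. The Paley–Zygmund inequality yields
$$\Pr\{W\le-c\tau\mid x_1,\dots,x_n\}\ge\pi_0,$$
with constants that depend only on Assumption 2(i).

For all models with $k_q\le\sqrt n/(\log n)^d$, Lemma 1 and monotonicity give $\|p(q)\|=o_P(1)$ uniformly. By (11), $\sum_i\hat\sigma_i^4=O_P(n+V)$. Their penalties are therefore uniformly $o_P(\tau)$. Their residual sums of squares are no smaller than that of the largest model. With probability at least $\pi_0-o(1)$, the largest model thus beats all of them, which proves (3).

If the list contains all degrees, then
$$\min_qR(q)\le C\min_{1\le j\le m}(nj^{-2s}+j^d)=O(n^{d/(2s+d)}).$$
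Since $d/(2s+d)<1/3$ and $R(\hat q)\ge ck_{\hat q}$, (4) follows. ∎

### A.6 Proof of Theorem 3

The HC1 penalty is the HC0 penalty times $1+o(1)$. It thus suffices to verify (10) when $1\le\mu_i\le1/M_{ii}^0$.

Let $P^0=I_n-M^0$ and $\omega_i=(\sqrt{\mu_i}\hat e_i^0-e_i)^2$. The vector of coefficients on $e$ in $\sqrt{\mu_i}\hat e_i^0-e_i$ has squared norm
$$\mu_iM_{ii}^0-2\sqrt{\mu_i}M_{ii}^0+1\le2P_{ii}^0.$$
The squared mean is at most
$$(M^0g)_i^2/M_{ii}^0\le(M^0g)_i^2+P_{ii}^0\|M^0g\|^2.$$
Since $\|M^0g\|\to0$, we get $E_X\omega_i\le C$ and $\sum_iE_X\omega_i\le Ck_0=o(n)$.

Fix $\varepsilon>0$. Uniformly over $k_q>\varepsilon n$, we have $p(q)'\omega/k_q\le\sum_i\omega_i/(\varepsilon n)=o_P(1)$. Group the remaining models dyadically as in A.5. By monotonicity and Lemma 1,
$$\max_{k_q\le\varepsilon n}\frac{p(q)'\omega}{k_q}\le\frac Cn\sum_ih(x_i)\omega_i+2\sum_j\frac1{k_{q_j}}\sum_i|P_{ii}(q_j)-a_i(q_j)|\,\omega_i .$$
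For any $T$, the first term has expectation at most $CTk_0/n+CE[h1\{h>T\}]$, so it is $o_P(1)$. The second has expectation at most $C\sum_j(k_{q_j}/n)^{1/4}\le C\varepsilon^{1/4}$. Hence $\max_qp(q)'\omega/k_q=o_P(1)$.

By the Cauchy–Schwarz inequality and Lemma 2, uniformly in $q$,
$$\Big|\sum_iP_{ii}(q)(\hat\sigma_i^2-e_i^2)\Big|\le p(q)'\omega+2\Big(p(q)'\omega\sum_iP_{ii}(q)e_i^2\Big)^{1/2}=o_P(k_q).$$
Together with the first claim of Lemma 2, this gives (10). ∎
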